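\documentclass[11pt,onecolumn,twoside]{IEEEtran}
\usepackage{amssymb,url,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eqdef}{:=}
\newcommand{\sq}{\qquad $\square$}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{A Sharp Lower Bound for Kullback-Leibler Divergence in Any Norm and Minimax Mean Estimation up to Confidence $1-2^{-n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive a lower bound for the Kullback-Leibler divergence $\KL(P\|Q)$ that requires no moments of $P$. Fix any norm on $\mathbb{R}^d$, and suppose that every linear functional of dual norm one has variance at most $\sigma^2$ under $Q$. For $0<\varepsilon\le\sqrt3\,\sigma$, we assign a center to $P$ such that $\KL(P\|Q)\ge\frac12\log(1+\varepsilon^2/\sigma^2)$ whenever the mean of $Q$ is farther than $\varepsilon$ from this center. Bernoulli distributions show that the bound is sharp in every norm.

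We use it to identify the leading term of the minimax confidence radius in heavy-tailed mean estimation. For known $\sigma$ and $2^{-n}\le\delta\le1/2$, the center of the empirical distribution of $n$ independent samples is within $\sigma\sqrt{\delta^{-2/n}-1}+\Delta$ of the mean with probability at least $1-\delta$, provided that $\Delta\le\sigma/2$. Here $\Delta$ is a universal constant times the sum of $\sigma/\sqrt n$ and the expected error of the sample mean. No estimator improves the first term by more than $24\sigma/\sqrt n$. In this range, the minimax error exponent depends neither on the norm nor on the dimension, as long as $d=o(n)$.
\end{abstract}

\section{Introduction}
A lower bound for a divergence in terms of means and variances tells us how well a mean can be located from data. Nishiyama \cite{N} integrated the Hammersley-Chapman-Robbins bound (HCRB) along the mixtures $R(s)=(1-s)P+sQ$ and obtained, for the Kullback-Leibler divergence (KL-divergence),
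\begin{align}
\label{source}
\KL(P\|Q)\ge\int_0^1\frac{s\,(E_Q[f]-E_P[f])^2}{\mathrm{Var}_{R(s)}(f)}\,ds .
\end{align}
Here $P$ and $Q$ have the same support, and $f$ has positive finite variance under both. The bound is attained by two-point distributions \cite{N,NS}, as is its analogue for the Hellinger distance \cite{NH}.

Two obstacles separate (\ref{source}) from the estimation of a mean vector. First, the role of $P$ is played by the empirical distribution, whose variance is not controlled on the rare events that matter. Second, a comparison of two distributions bounds only the diameter of a confidence region, while an estimator needs its radius. The radius can exceed half the diameter by Jung's factor $\sqrt{2d/(d+1)}$ in Euclidean space, and by nearly $2$ in other norms.

On the real line, Catoni \cite{C} attained the Gaussian radius $\sigma\sqrt{2\log(1/\delta)/n}$ up to a factor $1+o(1)$ when $\log(1/\delta)=o(n)$. Van Parys and Zwart \cite{PZ} derived optimal scalar estimators by convex analysis, and we claim no novelty for $d=1$. For vectors, Lugosi and Mendelson obtained the order $\sigma\sqrt{\log(1/\delta)/n}$ plus a complexity term, first in the Euclidean norm \cite{LM1} and then in general norms \cite{LM2}. Minimax rates in expectation for $\ell_p$ norms are given in \cite{AC}.

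Leading constants have been studied in the Euclidean case. Lee and Valiant \cite{LV} attained the optimal one when the trace term strongly dominates. When the confidence term dominates, the directional estimates of Catoni and Giulini \cite{CG} lose Jung's factor, and Gupta, Hopkins and Price \cite{GHP} removed a constant part of this loss. A sharp constant in small fixed dimension has been announced by Lee, Mathashery, Valiant and Wang, as reported in \cite{FS}.

In this paper, we show that the leading term suffers no loss in any norm. We also identify this term exactly when $\log(1/\delta)$ is proportional to $n$, down to $\delta=2^{-n}$, where the Gaussian formula is no longer correct. We assume a known bound on the directional variances and an upper bound on the size of the remainder. Section II derives the divergence inequality from (\ref{source}), Section III turns it into a finite-sample theorem, and Section IV gives examples.

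\section{New bound for the KL-divergence}
\subsection{Main results}
Let $\|\cdot\|$ be any norm on $\mathbb{R}^d$ and let $B^*$ be the set of linear functionals of dual norm at most one. For $\sigma>0$, let $\mathcal{Q}_\sigma$ be the set of distributions $Q$ with finite second moments such that
\[
\mathrm{Var}_Q(\varphi)\le\sigma^2\quad\text{for all }\varphi\in B^* .
\]
We write $\mu_Q$ for the mean of $Q$.

\begin{theorem}[Lower bound without moments of $P$]
\label{th1}
Let $0<\varepsilon\le\sqrt3\,\sigma$. For every probability distribution $P$ on $\mathbb{R}^d$ there is a point $m_\varepsilon(P)$ such that, for all $Q\in\mathcal{Q}_\sigma$,
\begin{align}
\label{main}
\|\mu_Q-m_\varepsilon(P)\|>\varepsilon\quad\Longrightarrow\quad
\KL(P\|Q)\ge\frac12\log\Bigl(1+\frac{\varepsilon^2}{\sigma^2}\Bigr).
\end{align}
\end{theorem}

The idea is as follows. If some candidate means do not fit in a ball of radius $\varepsilon$, there are functionals pointing toward them whose weighted sum is zero. We test each candidate using its variance in its own direction, with weight $\theta$, and its variances in all these directions, with weight $1-\theta$. The second part replaces the missing variance of $P$. The tangent plane of (\ref{source}) at a Bernoulli pair determines $\theta$. With this choice, the candidates cannot all pass their tests.

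We fix $\varepsilon$ and put
\begin{gather*}
t\eqdef\frac{\varepsilon}{\sqrt{\sigma^2+\varepsilon^2}},\qquad
u\eqdef\sqrt{1-t^2},\qquad
\theta\eqdef\frac{t-u^2\tanh^{-1}t}{t^3},\\
H_0\eqdef1-\theta^2t^2,\qquad
\kappa\eqdef\frac{2\theta^2u^2}{H_0},\qquad
c_0\eqdef1-\frac{t^2}{2}-\frac1{2\theta}.
\end{gather*}
The assumption on $\varepsilon$ means $0<t^2\le3/4$. For finitely many positive weights $w_i$ with sum one, we write $\av{z}\eqdef\sum_iw_iz_i$.

\begin{lemma}
\label{lem_const}
We have $2/3\le\theta\le5/6$, $\kappa\ge0.696$, $\theta(1.85-0.85t^2)\ge1$ and $c_0\ge1/60$.
\end{lemma}
\noindent\textbf{Proof.}
With $x=t^2$,
\[
\theta=\sum_{k\ge0}\frac{2x^k}{(2k+1)(2k+3)},\qquad
2x\frac{d\theta}{dx}=\frac{2\tanh^{-1}t}{t}-3\theta .
\]
Thus $\theta$ is increasing and convex in $x$, and $\theta\ge2/3$. At $x=3/4$ we have $\tanh^{-1}t=\log(2+\sqrt3)$, so $\theta=0.82643\ldots$ and $d\theta/dx=0.37471\ldots$. Therefore
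\begin{align}
\label{tangent}
0.826-0.375(0.75-x)\le\theta\le5/6 .
\end{align}
The second and third claims are
\[
\theta^2(2-1.304x)\ge0.696,\qquad \theta(1.85-0.85x)\ge1 .
\]
For $x\le0.33$, the bound $\theta\ge2/3$ makes the left sides at least $0.697$ and $1.04$.

On $[0.33,0.75]$, replace $\theta$ by its lower bound in (\ref{tangent}). Both left sides become products of positive affine functions. They are log-concave, so it suffices to check the endpoints. At $x=0.33$ the lower bound exceeds $2/3$. At $x=0.75$ the products are $0.6972\ldots$ and $1.0015\ldots$.

Finally, the third claim gives $c_0\ge0.075(1-x)>1/60$. \sq

\begin{lemma}[Tangent form of the integrated HCRB]
\label{lem_hcr}
Let $q_i>0$ and $\av{q}=1$. Put $r_i\eqdef\theta q_i+1-\theta$ and $\ell\eqdef\log u-\av{\log q}$. Then
\[
H_0\av{1/r}\le1+\kappa\ell .
\]
\end{lemma}
\noindent\textbf{Proof.}
Apply (\ref{source}) to the distributions $(w_i)$ and $(w_iq_i)$ and a function $(y_i)$. Bound the variance under $R(s)$ by the second moment about $st$, and use $a^2/V\ge2\lambda a-\lambda^2V$ with $\lambda=\lambda_s\eqdef t/(1-s^2t^2)$. This yields
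\begin{align}
\label{lin}
-\av{\log q}\ge\int_0^1s\Bigl(2\lambda_s\av{(q-1)y}-\lambda_s^2\av{(1-s+sq)(y-st)^2}\Bigr)ds .
\end{align}
For constant $y$ the right side is nonpositive, so (\ref{lin}) holds for every $y$.

Let $I_k\eqdef\int_0^1s^k\lambda_s^2\,ds$. Direct integration gives
\[
I_1=\frac{t^2}{2u^2},\qquad I_2=\theta I_1,\qquad
t\int_0^1s\lambda_s\,ds=I_1-t^2I_3=-\log u .
\]
Expanding (\ref{lin}) and using $\theta(q-1+\theta t^2)=r-H_0$, we obtain
\[
\ell\ge I_1\Bigl(\frac{2}{\theta t}\av{(r-H_0)y}-\av{ry^2}-1\Bigr).
\]
Choose $y=(r-H_0)/(\theta tr)$. Since $\av{r}=1$,
\[
\ell\ge\frac{1-2H_0+H_0^2\av{1/r}-\theta^2t^2}{2\theta^2u^2}
=\frac{H_0\av{1/r}-1}{\kappa}.
\]
This is the claim. \sq

The next lemma is the central inequality. For $v\ge0$, define
\[
F_0(z,v)\eqdef c_0+\frac\theta2\Bigl(\frac1\theta-z\Bigr)^2+\frac{1-\theta}2v
=1-\frac{t^2}2-z+\frac\theta2z^2+\frac{1-\theta}2v .
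\]
This function is positive by Lemma \ref{lem_const}.

\begin{lemma}
\label{lem_key}
If $\av{z}=0$, then $\av{\log F_0(z,\av{z^2})}\ge\log u$.
\end{lemma}
\noindent\textbf{Proof.}
Write $F_i=F_0(z_i,\av{z^2})$ and put $q_i=K/F_i$, where $K$ is chosen so that $\av{q}=1$. Let $r$ and $\ell$ be as in Lemma \ref{lem_hcr}, and let $H\eqdef1/\av{1/r}$. Since $\av{\log F}=\log K+\ell-\log u$, we must show $K\ge u^2e^{-\ell}$.

The condition $\av{z}=0$ gives $\av{qz}=\av{(r-H)z}/\theta$. Completing the square and using $\av{(r-H)^2/r}=1-H$, we get
\[
K=\av{qF}=1-\frac{t^2}2-\av{qz}+\frac12\av{rz^2}
\ge1-\frac{t^2}2-\frac{1-H}{2\theta^2}=u^2+\frac{H-H_0}{2\theta^2}.
\]
It therefore suffices to prove
\begin{align}
\label{goal}
H\ge H_0-2\theta^2u^2(1-e^{-\ell})=H_0\bigl(1-\kappa(1-e^{-\ell})\bigr).
\end{align}

Let $k(\ell)\eqdef(1-e^{-\ell})^{-1}-\ell^{-1}$, with $k(0)=1/2$. This is the mean of the density proportional to $e^{\ell s}$ on $[0,1]$, so it is increasing. Also $k(2.6)=0.6956\ldots<\kappa$.

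Suppose $\ell\le2.6$. Lemma \ref{lem_hcr} gives $1+\kappa\ell>0$ and $H\ge H_0/(1+\kappa\ell)$. For either sign of $\ell$, the inequality $k(\ell)\le\kappa$ implies
\[
\frac{\ell}{1+\kappa\ell}\le\frac{\ell}{1+k(\ell)\ell}=1-e^{-\ell},
\]
and (\ref{goal}) follows.

Suppose $\ell>2.6$. Then $1-e^{-\ell}>0.925$. By Lemma \ref{lem_const}, the right side of (\ref{goal}) is at most $1-\theta^2(1.85-0.85t^2)\le1-\theta$. On the other hand, $H\ge\min_ir_i\ge1-\theta$. \sq

For Section III we need a bounded Lipschitz version of $F_0$. Let $[z]$ be the point of $[-100,1/\theta]$ nearest to $z$. Let $h(z)=z^2$ for $|z|\le100$ and $h(z)=200|z|-10^4$ otherwise. For $V\ge0$, put
\[
\Phi(z,V)\eqdef F_0\bigl([z],\min\{V,12\}\bigr).
\]
Then $h(z)\le z^2$, $\Phi(z,V)\le F_0(z,V)$ and $1/60\le\Phi\le10^4$.

\begin{lemma}
\label{lem_trunc}
(a) If $\av{z}\le0$, then $\av{\log\Phi(z,\av{h(z)})}\ge\log u$.

(b) If $z_1+z_2\le0$, then $\Phi(z_1,h(z_1))\,\Phi(z_2,h(z_2))\ge u^2$.
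\end{lemma}
\noindent\textbf{Proof.}
(a) Let $V=\av{h(z)}$. If $V\ge12$, then $\Phi\ge6(1-\theta)\ge1$. Assume $V<12$, and put $y_i=[z_i]$, $\bar y=\av{y}$ and $e_i=\max\{-z_i-100,0\}$. We have $y_i\le z_i+e_i$ and $y_i^2\le h(z_i)-200e_i$. Hence
\[
\av{y^2}\le V-200\max\{\bar y,0\}.
\]
By Lemma \ref{lem_key}, it suffices to find $y'$ with $\av{y'}=0$ and $F_0(y_i',\av{y'^2})\le F_0(y_i,V)$ for all $i$.

If $\bar y\le0$, multiply the negative entries of $y$ by a common factor in $[0,1]$ so that the mean becomes zero. Neither $(1/\theta-y_i)^2$ nor the second moment increases.

If $\bar y>0$, then $\bar y\le0.06$. The indices with $y_i\ge-5$ have total weight $W\ge1-12/25>1/2$. Subtract $\eta=\bar y/W\le2\bar y\le1$ from these entries. The term $\frac\theta2(1/\theta-y_i)^2$ increases by at most $7\eta\le14\bar y$. The second moment increases by at most $W\eta(10+\eta)\le11\bar y$. Thus $\frac{1-\theta}2(V-\av{y'^2})\ge189\bar y/12>14\bar y$, as required.

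(b) The function $\Phi(z,h(z))$ equals $\frac12(u^2+(1-z)^2)$ on $[-1,1/\theta]$. It is nonincreasing to the left of this interval and nondecreasing to the right. Hence $\Phi(z_i,h(z_i))\ge\frac12(u^2+p_i^2)$, where $p_i$ is the point of $[0,2]$ nearest to $1-z_i$. We have $p_1+p_2\ge2$, so the Cauchy-Schwarz inequality gives
\[
(u^2+p_1^2)(p_2^2+u^2)\ge u^2(p_1+p_2)^2\ge4u^2 .
\]
This proves (b). \sq

We now define the tests. Put $\tau\eqdef tu/\sigma$. For $\rho>0$, let $\mathcal{F}_\rho$ consist of the functions
\begin{align}
\label{class}
F(x)=\Phi\Bigl(\tau(\varphi_0(x)+\rho),\ \sum_{j=1}^kw_jh\bigl(\tau(\varphi_j(x)+a_j\rho)\bigr)\Bigr),
\end{align}
where $k\ge1$, $w$ is a probability vector, $\varphi_0,\dots,\varphi_k\in B^*$ and $|a_j|\le1$. We say that $P$ \emph{accepts} the pair $(\mu,\rho)$ if
\begin{align}
\label{accept}
\sup_{F\in\mathcal{F}_\rho}E_P[\log F(X-\mu)]<\log u .
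\end{align}

\begin{lemma}
\label{lem_ball}
For every $P$, the closed balls $\{m:\|m-\mu\|\le\rho\}$ of all accepted pairs $(\mu,\rho)$ have a common point.
\end{lemma}
\noindent\textbf{Proof.}
We first show that any two accepted pairs satisfy
\begin{align}
\label{pair}
\|\mu_1-\mu_2\|\le\rho_1+\rho_2 .
\end{align}
Otherwise, choose $\varphi\in B^*$ with $\varphi(\mu_1-\mu_2)>\rho_1+\rho_2$. The functions
\[
z_1(x)=\tau(\varphi(x-\mu_1)+\rho_1),\qquad z_2(x)=\tau(-\varphi(x-\mu_2)+\rho_2)
\]
have a negative sum. Moreover, $\Phi(z_i(x),h(z_i(x)))=F_i(x-\mu_i)$ for some $F_i\in\mathcal{F}_{\rho_i}$. Taking logarithms in Lemma \ref{lem_trunc}(b) and integrating with respect to $P$ contradicts (\ref{accept}).

By compactness, it remains to treat finitely many accepted pairs $(\mu_i,\rho_i)$. Let $o$ minimize the convex coercive function $\max_i(\|\mu_i-o\|-\rho_i)$, and suppose that the minimum $\lambda$ is positive. Zero lies in the convex hull of the subdifferentials of the active terms. Hence, after discarding some indices, there are positive weights $w_i$ with sum one and functionals $\varphi_i\in B^*$ such that
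\[
\sum_iw_i\varphi_i=0,\qquad \varphi_i(\mu_i-o)=\|\mu_i-o\|=\rho_i+\lambda .
\]
For all $i$ and $j$, (\ref{pair}) gives
\[
\lambda-\rho_i\le\varphi_j(\mu_j-o)-\|\mu_i-\mu_j\|\le\varphi_j(\mu_i-o)\le\lambda+\rho_i .
\]
Thus $\varphi_j(\mu_i-o)-\lambda=a_{ij}\rho_i$, where $|a_{ij}|\le1$ and $a_{ii}=1$.

Put $z_j(x)=\tau(\varphi_j(x-o)-\lambda)$. For every $x$ we have $\av{z(x)}=-\tau\lambda<0$. For each $i$ we can also write $z_j(x)=\tau(\varphi_j(x-\mu_i)+a_{ij}\rho_i)$. Therefore
\[
\Phi\bigl(z_i(x),\av{h(z(x))}\bigr)=F_i(x-\mu_i)\quad\text{for some }F_i\in\mathcal{F}_{\rho_i}.
\]
Lemma \ref{lem_trunc}(a) now gives $\sum_iw_iE_P[\log F_i(X-\mu_i)]\ge\log u$, which contradicts (\ref{accept}). \sq

We define $m_\varepsilon(P)$ as the point of least Euclidean length in the intersection of the accepted balls. If no pair is accepted, this intersection is $\mathbb{R}^d$.

\noindent\textbf{Proof of Theorem \ref{th1}.}
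Let $Q\in\mathcal{Q}_\sigma$ and $F\in\mathcal{F}_\rho$. From $\Phi\le F_0$ and $h(z)\le z^2$,
\begin{align}
\label{mean}
E_Q[F(X-\mu_Q)]\le N(\rho)\eqdef1-\frac{t^2}2-\tau\rho+\frac{\tau^2}2(\sigma^2+\rho^2).
\end{align}
Since $\tau\varepsilon=t^2$ and $\tau\sigma=tu$, we have
\begin{align}
\label{N}
N(\varepsilon+\Delta)=u^2-u^2\tau\Delta+\tfrac12\tau^2\Delta^2 .
\end{align}
For $F\in\mathcal{F}_\varepsilon$, the variational inequality $E_P[g]\le\KL(P\|Q)+\log E_Q[e^g]$ gives
\[
E_P[\log F(X-\mu_Q)]\le\KL(P\|Q)+2\log u .
\]
If $\KL(P\|Q)<-\log u=\frac12\log(1+\varepsilon^2/\sigma^2)$, then $P$ accepts $(\mu_Q,\varepsilon)$. Hence $\|\mu_Q-m_\varepsilon(P)\|\le\varepsilon$. \sq

\begin{proposition}
\label{prop_sharp}
In every norm and for every choice of centers, the right side of (\ref{main}) cannot be replaced by a larger number.
\end{proposition}
\noindent\textbf{Proof.}
Take $\|e\|=1$ and $b>0$, and put $t_b=b/\sqrt{\sigma^2+b^2}$. Let $X=S\sqrt{\sigma^2+b^2}\,e$ with $S\in\{-1,1\}$. Let $S$ be uniform under $P$, and define $Q_\pm$ by
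\begin{align}
\label{bern}
\frac{dQ_\pm}{dP}=1\pm t_bS=\Bigl(1+\frac{b^2}{\sigma^2}\Bigr)^{-1/2}\exp\Bigl(\pm S\sinh^{-1}\frac b\sigma\Bigr).
\end{align}
Then $Q_\pm\in\mathcal{Q}_\sigma$ have means $\pm be$, and $\KL(P\|Q_\pm)=\frac12\log(1+b^2/\sigma^2)$. If $b>\varepsilon$, every point is farther than $\varepsilon$ from one of these means. Let $b$ decrease to $\varepsilon$. \sq

As $\varepsilon\to0$, the bound behaves like $\varepsilon^2/(2\sigma^2)$, the quadratic expression associated with the Cram\'er-Rao bound. The weights $(\theta,1-\theta)$ tend to $(2/3,1/3)$, which also appear in Delyon's exponential inequality \cite{D}.

\subsection{Another proof of Lemma \ref{lem_hcr}}
Once (\ref{source}) has supplied the constants, the lemma can be checked by calculus. Let
\[
\psi(q)\eqdef\frac{H_0}{\theta q+1-\theta}+\kappa\log q-Bq,\qquad
B\eqdef\frac{2\theta^2-\theta-\theta^3t^2}{H_0}.
\]
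Substitution gives $\psi'(1\pm t)=0$ and
\[
\psi(1+t)-\psi(1-t)=\frac{4\theta^2}{H_0}\bigl(\theta t^3+u^2\tanh^{-1}t-t\bigr)=0 .
\]
By Rolle's theorem, $\psi'$ has a third zero between $1-t$ and $1+t$. The polynomial $q(\theta q+1-\theta)^2\psi'(q)$ has degree at most three and is positive at $q=0$. Its successive signs on $(0,\infty)$ are therefore $+,-,+,-$, so $\psi$ is maximal at $1\pm t$. Hence
\[
\av{\psi(q)}\le\tfrac12\bigl(\psi(1+t)+\psi(1-t)\bigr)=1+\kappa\log u-B,
\]
which is Lemma \ref{lem_hcr}. \sq

\section{Minimax radius of mean estimation}
Let $X_1,\dots,X_n$ be independent with distribution $Q$. Let $P_n$ be their empirical distribution and $\bar X_n$ their average.

\begin{theorem}[Minimax radius in any norm]
\label{th2}
There is a universal constant $C$ with the following property. Let $\|\cdot\|$ be any norm on $\mathbb{R}^d$, let $2^{-n}\le\delta\le1/2$, and put
\[
\varepsilon\eqdef\sigma\sqrt{\delta^{-2/n}-1}.
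\]

(a) Let $\hat\mu\eqdef m_\varepsilon(P_n)$, which depends only on the data, the norm, $\sigma$ and $\delta$. For $Q\in\mathcal{Q}_\sigma$, put
\[
\Delta\eqdef C\Bigl(E\|\bar X_n-\mu_Q\|+\frac\sigma{\sqrt n}\Bigr).
\]
If $\Delta\le\sigma^2/\varepsilon$, then
\[
\Pr\bigl(\|\hat\mu-\mu_Q\|>\varepsilon+\Delta\bigr)\le\delta .
\]

(b) If an estimator $\tilde\mu$ satisfies $\Pr(\|\tilde\mu-\mu_Q\|>r)\le\delta$ for all $Q\in\mathcal{Q}_\sigma$, then $r\ge\varepsilon-24\sigma/\sqrt n$.
\end{theorem}

The condition in (a) holds whenever $\Delta\le\sigma/2$. If it fails, then $\Delta>\varepsilon/3$, so it excludes only cases in which $\Delta$ is not of lower order than $\varepsilon$.

The estimator is measurable. Indeed, for $P=P_n$ the left side of (\ref{accept}) is continuous in the data and in $(\mu,\rho)$. It therefore suffices to intersect the balls of accepted rational pairs. The point $\hat\mu$ is the limit of the least-length points of the corresponding finite intersections, each of which is measurable.

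To prove (a), we need a uniform exponential bound that does not multiply $\log(1/\delta)$ by a constant. For a class of functions $\mathcal{G}$ and independent uniform signs $\eta_k$, let
\[
\mathcal{R}_n(\mathcal{G})\eqdef E\sup_{g\in\mathcal{G}}\sum_{k=1}^n\eta_kg(X_k).
\]
We use two published results. For a finite set $T\subset\mathbb{R}^N$, let $\beta(T)\eqdef E\max_{v\in T}\sum_l\eta_lv_l$. Let $\gamma(T)$ be the same expression with independent standard normal variables in place of the signs. There is a universal constant $L$ for which the following hold.
\begin{itemize}
\item Bednorz and Lata{\l}a \cite{BL}: $T\subset T_1+T_2$ for finite sets with $\max_{v\in T_1}\|v\|_1\le L\beta(T)$ and $\gamma(T_2)\le L\beta(T)$.
\item Talagrand's comparison theorem \cite{T}: if a random linear functional $M$ satisfies $Ee^{M(v)}\le e^{\|v\|_2^2}$ for all $v$, then $E\max_{v\in T}M(v)\le L\gamma(T)$.
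\end{itemize}
Augeri \cite{A} used the Bednorz-Lata{\l}a theorem to obtain a bound of the following kind on the discrete cube. The coupling that we use for a general $Q$ is a variant of one from smoothed online learning \cite{HRS}.

\begin{lemma}
\label{lem_sup}
Let $\mathcal{G}$ be a countable class of measurable functions with values in a common interval of length $b$. Suppose that $E_Q[e^g]\le1$ for all $g\in\mathcal{G}$. Then, for a universal constant $C_0$,
\[
\log E\exp\Bigl(\sup_{g\in\mathcal{G}}\sum_{k=1}^ng(X_k)\Bigr)\le C_0e^{2b}\,\mathcal{R}_n(\mathcal{G}).
\]
\end{lemma}
\noindent\textbf{Proof.}
By monotone convergence, we may assume that $\mathcal{G}$ is finite. Let $Z=\max_g\sum_kg(X_k)$, and let $P^*$ have density $e^Z/Ee^Z$ with respect to $Q^n$. Let $R_k$ be the conditional distribution of $X_k$ given $X_1,\dots,X_{k-1}$ under $P^*$. Changing one coordinate changes $Z$ by at most $b$, so $r_k\eqdef dR_k/dQ$ takes values in $[e^{-b},e^b]$. The chain rule and the inequality $E_{R_k}[g]\le\KL(R_k\|Q)$ give
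\begin{align}
\label{gibbs}
\log Ee^Z=E_{P^*}\Bigl[Z-\sum_k\KL(R_k\|Q)\Bigr]
\le E_{P^*}\max_g\sum_k\bigl(g(X_k)-E_{R_k}[g]\bigr).
\end{align}

We generate $P^*$ as follows. Take independent variables $W_l\sim Q$ and $U_l$ uniform on $[0,1]$. Cut the sequence $(W_l,U_l)$ into blocks, each ending at the next index with $U_l\le e^{-2b}$. The blocks are independent. The total length $N$ of the first $2n$ blocks is independent of the $W_l$, and $EN=2ne^{2b}$.

At step $k$, let $i_k$ and $j_k$ be the first indices in blocks $2k-1$ and $2k$, respectively, that satisfy $U_l\le e^{-b}r_k(W_l)$. They exist because the last index of a block always qualifies. By rejection sampling, $W_{i_k}$ and $W_{j_k}$ are conditionally independent with distribution $R_k$. Draw a fresh sign $\eta_k$. Set $(X_k,X_k')=(W_{i_k},W_{j_k})$ if $\eta_k=1$, and use the reverse order otherwise.

Then $(X_1,\dots,X_n)$ has distribution $P^*$. Given this vector, $X_k'$ has distribution $R_k$. By Jensen's inequality, the right side of (\ref{gibbs}) is at most
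\[
E\max_g\sum_k\bigl(g(X_k)-g(X_k')\bigr)=E\max_{v\in T}M(v),
\]
where $T\eqdef\{(g(W_l))_{l\le N}:g\in\mathcal{G}\}$ and $M(v)\eqdef\sum_k\eta_k(v_{i_k}-v_{j_k})$.

Condition on all the pairs $(W_l,U_l)$. The indices $i_k,j_k$ are then functions of $\eta_1,\dots,\eta_{k-1}$, and all $2n$ indices are distinct. Hence $|M(v)|\le\|v\|_1$. The inequality $\cosh x\le e^{x^2/2}$, applied at each step, gives
\[
E\exp\Bigl(M(v)-\frac12\sum_k(v_{i_k}-v_{j_k})^2\Bigr)\le1,
\]
so $Ee^{M(v)}\le e^{\|v\|_2^2}$. The two cited results therefore bound the conditional expectation of $\max_{v\in T}M(v)$ by $(L+L^2)\beta(T)$.

Finally, $\mathcal{R}_m(\mathcal{G})$ is nondecreasing and subadditive in $m$. Thus
\[
E\beta(T)\le E\lceil N/n\rceil\,\mathcal{R}_n(\mathcal{G})\le3e^{2b}\,\mathcal{R}_n(\mathcal{G}),
\]
and the lemma follows. \sq

\noindent\textbf{Proof of Theorem \ref{th2}.}
The range of $\delta$ gives $\sigma/\sqrt n\le\varepsilon\le\sqrt3\,\sigma$, and $u^n=\delta$.

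(a) Write $G=E\|\bar X_n-\mu_Q\|$ and $\rho=\varepsilon+\Delta$. The assumption $\Delta\le\sigma^2/\varepsilon$ is equivalent to $\tau\Delta\le u^2$. By (\ref{N}),
\[
N(\rho)\le u^2(1-\tau\Delta/2).
\]
Let $\mathcal{G}$ consist of the functions $\log(F(\cdot-\mu_Q)/N(\rho))$ with $F\in\mathcal{F}_\rho$. They are continuous, so a countable subclass that is dense for locally uniform convergence has the same suprema. By (\ref{mean}), Lemma \ref{lem_sup} applies with $b=\log(6\cdot10^5)$.

We next bound $\mathcal{R}_n(\mathcal{G})$. By symmetrization, the class of affine functions $\tau(\varphi(\cdot-\mu_Q)+a\rho)$ with $\varphi\in B^*$ and $|a|\le1$ has complexity at most $\tau(2nG+\rho\sqrt n)$. The quantity $\mathcal{R}_n$ is subadditive under sums of classes and is unchanged by taking convex hulls. Composition with a fixed Lipschitz function multiplies it by at most the Lipschitz constant \cite[Section 4.2]{LT}.

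By (\ref{class}), $\mathcal{G}$ is contained in a class built from the affine class by these operations. The functions used are $h$, $z\mapsto(1/\theta-[z])^2$, $V\mapsto\min\{V,12\}$ and the logarithm on $[1/60,\infty)$. All have universal Lipschitz constants. Thus $Z\eqdef\sup_g\sum_kg(X_k)$ satisfies
\[
\log Ee^Z\le C_1\tau(nG+\rho\sqrt n)
\]
with a universal constant $C_1$.

If $P_n$ does not accept $(\mu_Q,\rho)$, then $Z\ge n\log(u/N(\rho))$. By Markov's inequality, this has probability at most
\begin{align}
\label{fail}
\delta\exp\Bigl(n\tau\Bigl[-\frac\Delta2+C_1\Bigl(G+\frac{\varepsilon+\Delta}{\sqrt n}\Bigr)\Bigr]\Bigr).
\end{align}
Take $C=\max\{8C_1,16C_1^2\}$. Since $\varepsilon\le2\sigma$, we have $C_1(G+\varepsilon/\sqrt n)\le\Delta/4$. Moreover, $\sigma^2\ge\Delta\varepsilon\ge C\sigma^2/n$, so $n\ge C$ and $C_1\Delta/\sqrt n\le\Delta/4$. Hence (\ref{fail}) is at most $\delta$. When the pair is accepted, $\|\hat\mu-\mu_Q\|\le\rho$ by the definition of $\hat\mu$.

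(b) Use the distributions (\ref{bern}) with $b>r$. The two events $\{\|\tilde\mu\mp be\|>r\}$ cover the sample space. Under $P^n$, the event $|\sum_kS_k|\le2\sqrt n$ has probability at least $3/4$, so its intersection with one of the two has probability at least $3/8$. Change measure by (\ref{bern}), use $\sinh^{-1}x\le x$, and let $b$ decrease to $r$. For every estimator and every $r\ge0$, we obtain
\begin{align}
\label{lower}
\sup_{Q\in\mathcal{Q}_\sigma}\Pr(\|\tilde\mu-\mu_Q\|>r)\ge\frac38\Bigl(1+\frac{r^2}{\sigma^2}\Bigr)^{-n/2}e^{-2r\sqrt n/\sigma}.
\end{align}
Suppose that the left side is at most $\delta=(1+\varepsilon^2/\sigma^2)^{-n/2}$ and that $r<\varepsilon$. Then
\[
\frac{n\varepsilon(\varepsilon-r)}{8\sigma^2}\le\frac n2\log\frac{\sigma^2+\varepsilon^2}{\sigma^2+r^2}
\le1+\frac{2r\sqrt n}\sigma\le\frac{3\varepsilon\sqrt n}\sigma .
\]
Thus $\varepsilon-r\le24\sigma/\sqrt n$. \sq

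\begin{proposition}[Exact error exponent]
Fix $0<r\le\sqrt3\,\sigma$. For any dimensions $d_n=o(n)$ and any norms on $\mathbb{R}^{d_n}$,
\[
\lim_{n\to\infty}-\frac1n\log\inf_{\tilde\mu}\sup_{Q\in\mathcal{Q}_\sigma}\Pr(\|\tilde\mu-\mu_Q\|>r)
=\frac12\log\Bigl(1+\frac{r^2}{\sigma^2}\Bigr).
\]
\end{proposition}
\noindent\textbf{Proof.}
Inequality (\ref{lower}) bounds the upper limit. Let $\Sigma$ be the covariance matrix of $Q\in\mathcal{Q}_\sigma$, and let $\Sigma^+$ be its pseudoinverse. For $x$ in the range of $\Sigma$, the Cauchy-Schwarz inequality gives $\|x\|^2\le\sigma^2x^{\mathsf T}\Sigma^+x$. Hence, in every norm,
\[
E\|\bar X_n-\mu_Q\|\le\sigma\sqrt{d_n/n}.
\]
Fix $0<\varepsilon<r$ and apply Theorem \ref{th2}(a) with $\delta=(1+\varepsilon^2/\sigma^2)^{-n/2}$. Since $\Delta\to0$ uniformly in $Q$, the lower limit is at least $\frac12\log(1+\varepsilon^2/\sigma^2)$. Let $\varepsilon$ increase to $r$. \sq

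\section{Examples}
We give four illustrations of Theorem \ref{th2}.

\subsection{Normal distribution}
For normal data in $\mathcal{Q}_\sigma$, Gaussian concentration gives the sample mean the radius $E\|\bar X_n-\mu_Q\|+\sigma\sqrt{2\beta}$, where $\beta=\log(1/\delta)/n$. For the whole class, the confidence term is $\sigma\sqrt{e^{2\beta}-1}$. The ratio of the two confidence terms is about $1.005$ at $\beta=0.01$, $1.052$ at $\beta=0.1$ and $1.471$ at $\beta=\log2$. This price of heavy tails is the same in every norm.

\subsection{Euclidean norm}
Here $\mathcal{Q}_\sigma$ is defined by $\Sigma\preceq\sigma^2I$, and $E\|\bar X_n-\mu_Q\|\le\sqrt{\mathrm{tr}\,\Sigma/n}$. If $1+\mathrm{tr}\,\Sigma/\sigma^2=o(\log(1/\delta))$ and $\delta\ge2^{-n}$, our radius is $(1+o(1))\,\sigma\sqrt{\delta^{-2/n}-1}$. In the regime $d\ll\log(1/\delta)\ll n$ considered in \cite{GHP}, this is the Gaussian radius, so no part of Jung's factor is necessary.

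\subsection{Simultaneous estimation under a linear constraint}
Consider $d+1$ random variables that sum to zero and each have variance at most $\sigma^2$. We require estimates of their means that also sum to zero, and we measure the largest error. In this space, the points $2(e_i-\mathbf{1}/(d+1))$ have mutual distance $2$, but the smallest ball containing them has radius $2d/(d+1)$. An argument based only on the diameter can therefore lose a factor close to $2$. Theorem \ref{th2} gives the same leading term as for a single variable.

\subsection{Covariance matrices}
Let $\xi$ be a centered random vector with $\mathrm{Var}((v^{\mathsf T}\xi)^2)\le\sigma^2$ for all Euclidean unit vectors $v$. Put $X=\xi\xi^{\mathsf T}$ and use the operator norm on symmetric matrices. The set $B^*$ is the convex hull of the functionals $A\mapsto\pm v^{\mathsf T}Av$. Since the standard deviation is convex in the functional, the distribution of $X$ belongs to $\mathcal{Q}_\sigma$.

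Under the conditions of Theorem \ref{th2}(a), the covariance matrix is therefore estimated within $\sigma\sqrt{\delta^{-2/n}-1}+\Delta$. The leading term is again optimal. Indeed, the distributions (\ref{bern}) with $e=vv^{\mathsf T}$, translated by a large positive multiple of $e$, arise from symmetric vectors $\xi$ parallel to $v$.

\section{Conclusion}
A tangent plane of the integrated HCRB yields a sharp inequality for any number of distributions, with no moment condition on the first argument of the KL-divergence. Together with a uniform exponential bound, it identifies $\sigma\sqrt{\delta^{-2/n}-1}$ as the confidence term of the minimax radius in every finite-dimensional normed space, for known $\sigma$, $2^{-n}\le\delta\le1/2$ and a small enough remainder.

We do not know whether the formula remains valid for $\delta<2^{-n}$. Our proof cannot cover all smaller $\delta$, because $c_0$ becomes negative as $t\to1$. We have also not optimized the constant in the remainder, treated unknown $\sigma$, or given an efficient algorithm for computing $m_\varepsilon(P_n)$.

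\end{document}
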